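# Tracking Degenerate KKT Trajectories of Time-Varying Nonconvex Problems by Feedback and Curvature Probing

Claude

*Autonomous unpublished manuscript*

**Abstract**—We show that a Karush-Kuhn-Tucker trajectory of a time-varying nonconvex problem can be tracked by feedback under the strong second-order sufficient condition, with no constraint qualification and no smallness condition on the nonconvexity. The data and their first two derivatives are assumed locally Lipschitz, the primal trajectory Lipschitz, and the multiplier of bounded variation. The algorithm is a randomized primal-dual iteration that uses one measurement and a fixed number of Jacobian-vector and Hessian-vector products per step. From a warm start, with high probability, its error is $O(\sqrt{\Delta+e})$ when the sampling period $\Delta$ and the measurement error $e$ lie below an inverse-polylogarithmic threshold. For quadratic problems with a strongly convex Lagrangian, it tracks the global minimizer without a warm start. In the underlying discrete-time model, with unrestricted dimension and inexact products, both square roots are unavoidable even for convex problems, and deterministic controllers with the same budget can fail altogether.

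## I. INTRODUCTION

Consider the sequence of problems

$$\min_{x\in\mathcal X_t}\ c_t(x)\quad\text{s.t.}\quad f_t(x)\le 0,\qquad t=0,\dots,T,\tag{1}$$

where $c_t:\mathbb R^n\to\mathbb R$ and $f_t:\mathbb R^n\to\mathbb R^m$ are twice continuously differentiable and possibly nonconvex, and $\mathcal X_t$ is closed and convex. The constraints describe a physical system whose sensitivities are known but whose outputs must be measured. A controller may do a small, fixed amount of work per sample, and its task is to stay close to a trajectory $(x_t^*,\lambda_t^*)$ of Karush-Kuhn-Tucker (KKT) points.

Tang, Dall'Anese, Bernstein and Low [1] proposed a regularized primal-dual gradient method for this task. They expected a slowly moving trajectory to be trackable from a good initial point whenever the problem is sufficiently regular. This paper asks how much regularity is needed.

Existing answers are of two kinds. The analysis of [1], [2] requires a locally convex Lagrangian together with a *smallness condition*. In [2, Theorem 3.5], the convexity modulus must exceed the curvature of the nonconvex constraints times the distance from $\lambda_t^*$ to a prior estimate. Path-following methods [3], [4] instead require strong regularity [5]. At a minimizer, this amounts to the strong second-order sufficient condition (SSOSC) together with *linear independence* of the active constraint gradients.

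Both requirements keep the computed multiplier close enough to $\lambda_t^*$ to inherit its second-order properties. Without them, the multiplier can satisfy the KKT conditions exactly while losing these properties. The iterates may then take the wrong branch when two trajectories separate. Section IV gives a two-variable example in which this happens to the method of [1] for every choice of its parameters.

We show that both requirements can be dropped. The Hessian of the Lagrangian is affine in the multiplier, so every direction of insufficient curvature defines a half-space that contains $\lambda_t^*$ and excludes the current multiplier. Our controller finds such directions with a running power iteration and projects onto these half-spaces. The results are as follows.

1) If the Hessian of the Lagrangian is positive definite along the trajectory and varies slowly, the two leading terms of the tracking error do not depend on the curvature of the constraints (Theorem 1). For quadratic problems, the result is global (Corollary 1).
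2) For data with two Lipschitz derivatives, every Lipschitz trajectory that satisfies SSOSC with a multiplier of bounded variation can be tracked from a warm start (Theorem 2). The multiplier may jump, and the trajectory may meet other KKT trajectories.
3) In high dimension, the two leading terms are optimal up to constants, and randomization is necessary (Theorem 3).

Feedback methods are analyzed for convex time-varying problems in [6] and for static nonconvex problems in [7]. Path-following with nonunique multipliers [8] and the recent proximal primal-dual flows of [9] retain constraint qualifications. For a fixed problem, augmented Lagrangian methods converge without one [10], [11], provided that they start near a suitable multiplier. This proximity is what can be lost along a trajectory. For fixed quadratic problems with exact semidefinite relaxations, [12] exploits multipliers that make the Lagrangian strongly convex, and it is the closest precedent for our correction.

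We use several classical tools: the extragradient step [13], the randomly started power method [14], half-space projections [15], and exponential rescaling of constraints [16]. Turning detected nonconvexity into progress is in the spirit of [17]. The lower bounds adapt the chain construction of [18] and the random rotations of [19]. Tracking lower bounds for unconstrained problems appear in [20].

## II. PRIMAL-DUAL METHOD WITH CURVATURE PROBING

### A. Notation

Vector norms are Euclidean and matrix norms are the induced ones. We write $\mathcal P_C$ and $N_C$ for the projection onto and the normal cone of a closed convex set $C$. The Jacobian of $f$ is $J_f$, and $\operatorname{eig}_{\min}$ denotes the least eigenvalue. The positive and negative parts of $y$ are $y_+$ and $y_-$.

### B. Time-Varying Optimization

Let $L_t(x,\lambda)=c_t(x)+\lambda^Tf_t(x)$. We fix pairs $z_t^*=(x_t^*,\lambda_t^*)\in\mathcal X_t\times\mathbb R_+^m$ satisfying

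$$-\nabla_xL_t(z_t^*)\in N_{\mathcal X_t}(x_t^*),\qquad f_t(x_t^*)\le0,\qquad \lambda_t^{*T}f_t(x_t^*)=0.\tag{2}$$

A KKT pair $(x,\lambda)$ satisfies SSOSC if

$$d^T\nabla^2_{xx}L_t(x,\lambda)\,d>0\quad\text{for all } d\ne0 \text{ such that } \nabla f_{t,i}(x)^Td=0 \text{ whenever } \lambda_i>0.\tag{3}$$

Any constraint defining $\mathcal X_t$ that is needed for (3) should be listed in $f_t$. Given a bound $M_\lambda>0$ on the multipliers, let

$$\Lambda=\{\lambda\in\mathbb R^m_+:\|\lambda\|\le M_\lambda\}.$$

### C. Feedback Model

At time $t$, the input $x_{t-1}$ is in force. Write $J_t=J_{f_t}(x_{t-1})$. The controller can request the following.

- (i) The gradient $\nabla c_t(x_{t-1})$, or a measurement $\tilde f_t$ with $\|\tilde f_t-f_t(x_{t-1})\|\le e_f$.
- (ii) A product $J_ty$ or $J_t^Ty$, with error at most $e_J\|y\|$.
- (iii) A product $\tilde H_t(\lambda)u$, or the $m+1$ coefficients of the function $\lambda\mapsto u^T\tilde H_t(\lambda)u$. Here $\tilde H_t(\lambda)$ is a symmetric approximation of $\nabla^2_{xx}L_t(x_{t-1},\lambda)$ that is affine in $\lambda$.

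The data in (1) are fixed in advance. The errors and $\tilde H_t$ may depend on all points and vectors submitted so far in (i) and (ii), but not otherwise on the controller's random numbers. The error bounds are needed only when $x_{t-1}$ lies in the neighborhood $U_t$ defined in Section III.

*Remark 1:* The quantities in (iii) are directional derivatives of the sensitivities that [1] assumes known, so they require no further measurement. If $f_t=h_t\circ y_t$ and only $y_t$ is measured, the chain rule can be evaluated at the measured output. The model therefore covers smooth nonaffine $h_t$.

### D. Feedback-Based Algorithm

The parameters are a step size $\tau$, a regularization weight $\epsilon$, curvature bounds $0<\mu\le\ell$, and an integer $N$. Time is divided into *epochs* of $N$ steps. Each step has three parts, in which products with $J_t$ are the inexact ones from (ii).

*Primal-dual update.* With $g_t=\nabla c_t(x_{t-1})+J_t^T\lambda_{t-1}$ and $b_t=\tilde f_t-\epsilon\lambda_{t-1}$, compute

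$$\bar x_t=\mathcal P_{\mathcal X_t}\big(x_{t-1}-\tau\mu^{-1}g_t\big),\qquad \bar\lambda_t=\mathcal P_\Lambda\big(\lambda_{t-1}+\tau\epsilon^{-1}b_t\big),\tag{4a}$$

$$x_t=\mathcal P_{\mathcal X_t}\big(x_{t-1}-\tau\mu^{-1}[g_t+J_t^T(\bar\lambda_t-\lambda_{t-1})]\big),\tag{4b}$$

$$\lambda_t'=\mathcal P_\Lambda\big(\lambda_{t-1}+\tau\epsilon^{-1}[b_t+J_t(\bar x_t-x_{t-1})]\big).\tag{4c}$$

*Probe.* At the first step of an epoch, draw $u_{t-1}$ afresh, uniformly on the unit sphere. At every step, set

$$u_t=\frac{(2\ell I-\tilde H_t(\lambda_{t-1}))\,u_{t-1}}{\|(2\ell I-\tilde H_t(\lambda_{t-1}))\,u_{t-1}\|}.\tag{4d}$$

*Correction.* At the last step of an epoch, let $C_t=\{\lambda\in\mathbb R^m:u_t^T\tilde H_t(\lambda)u_t\ge7\mu/8\}$. At the other steps, let $C_t=\mathbb R^m$. Set

$$\lambda_t=\mathcal P_\Lambda\big(\mathcal P_{C_t}(\lambda_t')\big).\tag{4e}$$

An operation that is undefined is skipped. This does not occur on the event analyzed below.

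Apart from the bound on the multiplier, (4a) is the update of [1]. Steps (4b)–(4c) turn it into an extragradient step without a second measurement. The probe $u_t$ is never applied to the system. The state $(x_t,\lambda_t,u_t)$ consists of $2n+m$ numbers, and a step makes at most seven requests.

## III. TRACKING PERFORMANCE ANALYSIS

Let $U_t=\{x:\|x-x_t^*\|\le\delta\}$ and $H_t^*(\lambda)=\nabla^2_{xx}L_t(x_t^*,\lambda)$. We first assume that the following hold for all $t$.

- (A1) $\lambda_t^*\in\Lambda$ and $H_t^*(\lambda_t^*)\succeq\mu I$.
- (A2) $\|J_{f_t}(x)\|\le L_f$ on $U_t$, where $L_f>0$.
- (A3) For every $\lambda\in\mathbb R^m$ with $\|\lambda\|\le M_\lambda$, each of the matrices
$$\nabla^2_{xx}L_t(x,\lambda)\ \ (x\in U_t),\qquad H^*_{t-1}(\lambda),\qquad \tilde H_t(\lambda)\ \ (\text{if }x_{t-1}\in U_t)$$
has norm at most $\ell$ and lies within distance $\omega$ of $H_t^*(\lambda)$.
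- (A4) $\|x_t^*-x_{t-1}^*\|\le\sigma$, and $\sum_{i=s+1}^{t}\|\lambda_i^*-\lambda_{i-1}^*\|\le M_\lambda+(t-s)\sigma_\lambda$ for all $s<t$.

The ratio $\kappa=\ell/\mu$ is arbitrary, so the Lagrangian may be strongly nonconvex at other multipliers in $\Lambda$. For a failure probability $\zeta\in(0,1/2]$, define

$$N=\big\lceil24\kappa\ln(\sqrt n\,T/\zeta)\big\rceil,\qquad\tau_0=10^{-6}\kappa^{-3}N^{-2},\tag{5}$$

$$r_\star=\max\left\{\sqrt{\frac{M_\lambda e_f}{\mu}},\ \ 8\sqrt{\frac{M_\lambda L_f\sigma}{\mu}},\ \ \frac{M_\lambda e_J}{\mu},\ \ \frac{64L_f\sigma_\lambda}{\mu},\ \ \frac{16\sigma}{\tau_0}\right\}.\tag{6}$$

As in [1], errors are measured in a weighted norm, here $\|z\|_r=(\|x\|^2+r^2M_\lambda^{-2}\|\lambda\|^2)^{1/2}$.

**Theorem 1:** Assume (A1)–(A4), with $\omega\le\mu/(80N)$ and $\sigma_\lambda\le M_\lambda\tau_0/16$. Let $r>0$ satisfy $r_\star\le r\le\delta/14$, and run (4) with

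$$\epsilon=\frac{\mu r^2}{M_\lambda^2},\qquad\tau=\min\left\{\frac{\mu r}{4M_\lambda L_f},\ \tau_0\right\}.\tag{7}$$

If $\lambda_0\in\Lambda$ and $\|z_0-z_0^*\|_r\le12r$, then with probability at least $1-\zeta$,

$$\|z_t-z_t^*\|_r\le r\max\{6,\ 14-t\tau/8\}\qquad\text{for all }t\le T.\tag{8}$$

The proof is in Appendix I. The initial condition holds if $\lambda_0=0$ and $\|x_0-x_0^*\|\le11r$, so no estimate of the multiplier is needed.

The bound has three features.

1) The first two terms of (6) are of square-root order in the perturbations, while the others are linear. These two terms involve neither $\ell$ nor the dimension. Nonconvexity affects only the last term and the admissible sizes of $\omega$ and $\sigma_\lambda$.
2) The dimension and the horizon enter only through the logarithm in $N$.
3) The dependence on the drift improves even where [1] applies. For nonzero multipliers and small $\epsilon/\nu$, the bound (17) of [1] is at least of order $\sigma\nu/\epsilon+\sqrt{\epsilon/\nu}$, where $\nu$ is its primal scaling parameter. This gives $\sigma^{1/3}$ at best.

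Decreasing $r$ in stages enlarges the set of admissible initial points.

**Corollary 1:** Assume (A1)–(A4), the bounds on $\omega$ and $\sigma_\lambda$ in Theorem 1, and $0<r_\star\le\delta/14$. Let $\lambda_0=0$ and $\|x_0-x_0^*\|\le3\delta/4$. Start with $r=\delta/14$, and replace $r$ by $\max\{r/2,r_\star\}$ after every $\lceil64/(\tau N)\rceil$ epochs, updating (7) accordingly. Then, with probability at least $1-\zeta$, we have $\|x_t-x_t^*\|\le6r_\star$ at all times $t\le T$ after the first

$$O\!\left(\frac{M_\lambda L_f}{\mu r_\star}+\frac1{\tau_0}\ln\frac{\delta}{r_\star}\right)$$

steps.

If $c_t$ and $f_t$ are quadratic, (A1) makes $x_t^*$ the unique global minimizer. Moreover, $\omega$ then does not depend on $\delta$. One may take $\delta$ large enough to include any given initial point, with the corresponding $L_f$, and Corollary 1 becomes a global tracking result.

The absence of a smallness condition has a further consequence. We may rewrite the constraints in a more strongly curved form, and a suitable rewriting turns SSOSC into (A1).

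Let (1) be sampled at times $s=t\Delta$, with $\Delta\le1/2$, from data $c(x;s)$, $f(x;s)$, $\mathcal X(s)$ defined for $s\in[0,S]$. Suppose that the $x$-derivatives are known exactly and that $f$ is measured with error at most $e$.

**Theorem 2:** Suppose that $c$, $f$ and their first two $x$-derivatives are locally Lipschitz in $(x,s)$. Let $(x^*(s),\lambda^*(s))$ be KKT pairs with $x^*$ Lipschitz and $\lambda^*$ of bounded variation. Assume that SSOSC holds at every point of the closure of $\{(s,x^*(s),\lambda^*(s)):s\in[0,S]\}$.

Then there are constants $\gamma,c_0,C>0$, independent of $\Delta$, $e$ and $\zeta$, with the following property. If

$$(\Delta+e)\ln^4\frac1{\zeta\Delta}\le c_0\qquad\text{and}\qquad\|x_0-x^*(0)\|\le\sqrt{\Delta+e},\tag{9}$$

then algorithm (4), applied with $\lambda_0=0$ and suitable parameters to the constraints $(\exp(\gamma f_i)-1)/\gamma\le0$, satisfies

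$$\max_{t\le S/\Delta}\|x_t-x^*(t\Delta)\|\le C\sqrt{\Delta+e}$$

with probability at least $1-\zeta$.

The proof is in Appendix II. For a continuous multiplier, the hypothesis is simply SSOSC along the trajectory. It is imposed on one multiplier and may fail at other multipliers of the same point.

We next turn to lower bounds. A *$K$-request controller* is a causal, possibly randomized rule that knows $z_0^*$ and all constants. At each step it makes at most $K$ requests of types (i)–(iii), at points of $\mathcal X_t$ of its choice, and selects $x_t\in\mathcal X_t$. Its memory and internal computation are unlimited.

**Theorem 3:**

(a) Let $\mu,M_\lambda,L_f,\sigma,e_f,e_J$ be positive, with $\sigma\le M_\lambda L_f/(12\mu K)$ and $e_f\le M_\lambda L_f^2/\mu$. For every $K$-request controller, there are a time-varying convex quadratic program and admissible errors for which

$$\|x_T-x_T^*\|\ge\max\left\{\sqrt{\frac{M_\lambda e_f}{2\mu}},\ \ \frac1{14}\sqrt{\frac{M_\lambda L_f\sigma}{\mu K}}\right\}$$

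with probability at least $1/2$. The program satisfies (A1)–(A4) with $\ell=\mu$, $\omega=\sigma_\lambda=0$ and any $\delta$. Its dimension and horizon are polynomial in $1/\sigma$, $1/e_f$ and $1/e_J$.

(b) Let $T$ be even and $n=2KT+2$. For every deterministic $K$-request controller, there is a quadratic problem with error-free answers on which $\|x_T-x_T^*\|\ge1$. The problem satisfies (A1)–(A4) with $\mu=M_\lambda=\delta=1$, $\ell=4$, $L_f=8$, $\sigma=2/T$, $\omega=4/T$ and $\sigma_\lambda=0$.

The proof is in Appendix III. Part (a) matches the two leading terms of (6) up to absolute constants. To this order, the nonconvex problems of Theorem 1 are no harder to track than convex quadratic programs. On the problems of part (b), Theorem 1 gives error $O(T^{-1/2})$ for fixed $K$ and $\zeta$, whereas the worst-case deterministic error does not decrease.

## IV. ILLUSTRATIVE EXAMPLES

*Failure without the correction.* For $s\in[0,2]$, let $\alpha=\min\{s,1\}$ and $a=(s-1)_+$. On $\mathcal X=[-2,2]^2$, with variable $x=(p,q)$, consider

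$$\min\ \big(\tfrac12-\alpha\big)p^2+\tfrac12q^2+2q\qquad\text{s.t.}\qquad p(p-a)-q\le0,\quad -p(p-a)-q\le0.$$

The pair $x^*=(a,0)$, $\lambda^*=(1+\alpha/2,\,1-\alpha/2)$ is a Lipschitz KKT trajectory, and $L(x,\lambda^*)=\frac12\|x\|^2-ap$. The Lagrangian therefore has Hessian $I$, and $x^*$ is the unique global minimizer. Strict complementarity and the Mangasarian-Fromovitz condition hold throughout.

Start the method of [1] at the exact solution, with exact measurements. Whenever $p=0$ and the two multipliers are equal, we have $\partial L/\partial p=0$ and the two constraint values are equal. Both properties therefore persist, for all parameters and every sampling period. The error at $s=2$ is at least $1$. For $s>1$, the origin is a strict but nonglobal local minimizer.

Theorem 2 applies to this problem. With $\mu=1$, a probe along the $p$-axis gives the half-space $\lambda_1-\lambda_2\ge\alpha-1/16$. Thus the probe detects the motion of the multiplier during $s\le1$, while all KKT residuals at $x=0$, $\lambda=(1,1)$ are still zero.

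*The ordinary second-order condition does not suffice.* Robinson's example [21] minimizes $\frac12(p^2-q^2)-sp$ subject to $-p\pm2q\le0$. For $s\ge0$, it has two Lipschitz KKT trajectories, with primal parts $(4s/3,\pm2s/3)$ and a common initial pair. Both satisfy linear independence and the ordinary second-order sufficient condition, and no controller can follow both. Hence Theorem 2 is false if SSOSC is replaced by that condition.

*Power systems.* Consider AC optimal power flow in rectangular voltage coordinates, with a fixed reference voltage, linear generation costs, and limits on injections and voltage magnitudes. This is a quadratic problem in which the loads enter only the constant terms. Suppose that its semidefinite relaxation has a rank-one solution and a Hermitian dual slack matrix of corank one, as in the exactness condition of [22].

The kernel of that matrix is spanned by the optimal voltage vector, whose reference entry is nonzero. Deleting the reference row and column therefore leaves a positive definite matrix, which is the Hessian condition in (A1). If this holds uniformly and the drift and errors satisfy the hypotheses of Corollary 1, then (4) tracks the globally optimal voltage profile from a cold start. No semidefinite program is solved.

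## V. CONCLUSION

For smooth data and a trajectory with the stated temporal regularity, SSOSC suffices for feedback-based tracking. One additional state vector replaces both the smallness condition and linear independence. Several questions remain.

1) The constants in (5) are very conservative, and the parameters require bounds on the problem data. An adaptive tuning rule would be needed in practice.
2) The drift bound in Theorem 3(a) concerns the class (A1)–(A4), and its Jacobians change by order $\sqrt\sigma$ per step. We do not claim that $\sqrt\Delta$ is optimal for a fixed problem that is Lipschitz in time.
3) The system is modeled as a static map, and constraint violations are bounded only through the tracking error. Plant dynamics and exact feasibility are not addressed.

## APPENDIX I
## PROOFS OF THEOREM 1 AND COROLLARY 1

Divide $x$, $\lambda$, $c_t$ and $f_t$ by $r$, $M_\lambda$, $\mu r^2$ and $\mu r^2/M_\lambda$, respectively. This preserves the form of (4) and gives

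$$r=M_\lambda=\mu=\epsilon=1,\quad\ell=\kappa,\quad e_f\le1,\quad e_J\le1,\quad\tau L_f\le\tfrac14,\quad N\omega\le\tfrac1{80}.$$

The norm $\|\cdot\|_r$ becomes Euclidean. By (6), (7) and the hypothesis on $\sigma_\lambda$, the rescaled $\sigma$ and $\sigma_\lambda$ are at most $\tau/16$. Hence

$$\sum_{i=s+1}^t\|z_i^*-z_{i-1}^*\|\le1+(t-s)\tau/8.\tag{10}$$

An affine map bounded by $\kappa$ on the unit ball is $\kappa$-Lipschitz. All matrices in (A3) are therefore $\kappa$-Lipschitz in $\lambda$.

Define

$$\rho_t=\|z_{t-1}-z_t^*\|,\qquad E_t=\|z_t-z_t^*\|,\qquad p_t=\|\lambda_t'-\lambda_{t-1}\|+\operatorname{dist}(\lambda_t',C_t).$$

Call step $t$ *good* if $H_t^*(\lambda_{t-1})\succeq\frac14I$. Lemma 1 shows that good steps and movement of the multiplier both reduce the error. Lemmas 2 and 3 show that every epoch provides one or the other.

**Lemma 1:** If $\rho_t\le14$, then

$$E_t^2\le\rho_t^2+423\kappa\tau-p_t^2/10.\tag{11}$$

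If step $t$ is also good, then

$$E_t^2\le\rho_t^2-\tau(\rho_t^2/2-17/3).\tag{12}$$

*Proof:* Drop the index $t$, and write $z=(x,\lambda)=z_{t-1}$, $\bar z=(\bar x_t,\bar\lambda_t)$, $z'=(x_t,\lambda_t')$ and $z-z^*=(\xi,w)$. Since $\delta\ge14$, the segment from $x^*$ to $x$ lies in $U_t$. Put

$$F=\begin{pmatrix}g_t\\-b_t\end{pmatrix},\qquad F^*=\begin{pmatrix}\nabla_xL(z^*)\\-f(x^*)\end{pmatrix},\qquad W=\begin{pmatrix}0&J_t^T\\-J_t&0\end{pmatrix}.$$

By (2), $\langle F^*,y-z^*\rangle\ge0$ for all $y\in Z:=\mathcal X_t\times\Lambda$.

*The nonskew part.* The vector $G=F-F^*-W(z-z^*)$ has blocks

$$G_x=\nabla_xL(x,\lambda^*)-\nabla_xL(x^*,\lambda^*)+\varsigma_1,\qquad G_\lambda=\lambda+[f(x^*)-f(x)+J_t\xi]+\varsigma_2,$$

where $\|\varsigma_1\|,\|\varsigma_2\|\le1$. Thus $\|G\|\le\kappa\|\xi\|+\kappa\|\xi\|^2/2+3\le115\kappa$.

Let $\Gamma=\langle G,z-z^*\rangle$ and $x_\theta=x^*+\theta\xi$. Taylor's formula gives

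$$\Gamma=\int_0^1\xi^T\big[(1-\theta)\nabla^2_{xx}L(x_\theta,\lambda^*)+\theta\,\nabla^2_{xx}L(x_\theta,\lambda)\big]\xi\,d\theta+\varsigma_1^T\xi+(\lambda+\varsigma_2)^Tw.$$

Since $\lambda=\lambda^*+w$, the last term is at least $\|w\|^2-2\|w\|\ge-1$. The integral is at least $-\kappa\|\xi\|^2$, so

$$\Gamma\ge-196\kappa-14-1\ge-211\kappa.\tag{13}$$

At a good step, the integral is at least $(\frac12+\frac18-\omega)\|\xi\|^2\ge\frac12\|\xi\|^2$. In that case

$$\Gamma\ge\tfrac12\|\xi\|^2-\|\xi\|+\|w\|^2-2\|w\|\ge\rho^2/4-7/3.\tag{14}$$

*The primal-dual update.* Let $a=\|\bar z-z\|$ and $a'=\|z'-\bar z\|$. We have

$$\bar z=\mathcal P_Z(z-\tau F),\qquad z'=\mathcal P_Z(z-\tau(F+q)),$$

where $q=W(\bar z-z)+\varsigma$ and $\|\varsigma\|\le a$. By nonexpansiveness,

$$a'\le\tau\|q\|\le\tau(L_f+1)a\le a/2.$$

The variational inequalities of the two projections yield

$$\|z'-z^*\|^2\le\rho^2-\|z'-z\|^2-2\tau\langle F+q,z'-z^*\rangle,$$

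$$-2\tau\langle F,z'-\bar z\rangle\le\|z'-z\|^2-a^2-a'^2.$$

Combining them, and using $2\tau\|q\|a'\le aa'\le a^2/4+a'^2$, we obtain

$$\|z'-z^*\|^2\le\rho^2-2\tau\langle F+q,\bar z-z^*\rangle-\tfrac34a^2.$$

Now $F+q=F^*+W(\bar z-z^*)+G+\varsigma$, and $W$ is skew-symmetric. Therefore

$$\langle F+q,\bar z-z^*\rangle\ge\Gamma-a\|G\|-a(\rho+a)\ge\Gamma-130\kappa a-a^2.$$

Since $\tau\le\tau_0$, we have $2\tau\le1/4$ and

$$260\kappa\tau a\le a^2/4+(260\kappa\tau)^2\le a^2/4+\tau.$$

Together with $\|\lambda_t'-\lambda\|\le a+a'\le3a/2$, these bounds give

$$\|z'-z^*\|^2\le\rho^2-2\tau\Gamma+\tau-\tfrac19\|\lambda_t'-\lambda\|^2.$$

*The correction.* Since $\tilde H_t(\lambda^*)\succeq(1-\omega)I$, we have $\lambda^*\in C_t\cap\Lambda$. Step (4e) thus reduces the squared distance to $z^*$ by at least $\operatorname{dist}(\lambda_t',C_t)^2$. The inequality $y_1^2/9+y_2^2\ge(y_1+y_2)^2/10$ then gives

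$$E_t^2\le\rho_t^2-2\tau\Gamma+\tau-p_t^2/10.$$

Substituting (13) and (14) proves (11) and (12). ∎

**Lemma 2:** Let $H_1,\dots,H_N$ be fixed symmetric matrices of norm at most $\kappa$, and let $V=\sum_{i<N}\|H_{i+1}-H_i\|$. Let $u_0$ be uniform on the unit sphere, and let $u_i$ be the normalization of $(2\kappa I-H_i)u_{i-1}$. For $\zeta'\in(0,1)$, with probability at least $1-\zeta'$,

$$u_N^TH_Nu_N\le\operatorname{eig}_{\min}(H_1)+2V+\frac{3\kappa}N\ln\frac{\sqrt n}{\zeta'}.\tag{15}$$

*Proof:* Put $B_i=2\kappa I-H_i\succ0$ and $\phi_i=\|B_iu_{i-1}\|$. Jensen's inequality in an eigenbasis of $B_i$ gives

$$u_{i-1}^TB_iu_{i-1}\le\phi_i\le u_i^TB_iu_i.$$

Hence, for any starting vector,

$$\phi_{i+1}\ge\phi_i-\|H_{i+1}-H_i\|.\tag{16}$$

Let $\beta=\|B_1\|-V\le3\kappa$. If $\beta\le0$, then (15) is trivial, so assume $\beta>0$. Applying (16) to the sequence started at a top eigenvector of $B_1$ shows that $\Pi=B_N\cdots B_1$ has norm at least $\beta^N$.

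Let $y$ be a top right singular vector of $\Pi$. By the standard small-ball estimate on the sphere, $|y^Tu_0|\ge\zeta'/\sqrt n$ with probability at least $1-\zeta'$. On this event, $\prod_i\phi_i=\|\Pi u_0\|\ge\beta^N\zeta'/\sqrt n$. Some $i$ therefore satisfies

$$\phi_i\ge\beta\left(\frac{\zeta'}{\sqrt n}\right)^{1/N}\ge\beta-\frac{3\kappa}N\ln\frac{\sqrt n}{\zeta'}.$$

Finally, $u_N^TB_Nu_N\ge\phi_N\ge\phi_i-V$ by (16). This is (15). ∎

The probe does not affect the primal-dual iterates of its epoch until the final correction. The $N$ matrices $\tilde H_t(\lambda_{t-1})$ of an epoch are therefore independent of that epoch's random vector. Condition on these matrices, apply Lemma 2 with $\zeta'=\zeta/T$, and take a union bound.

With probability at least $1-\zeta$, inequality (15) then holds in every complete epoch whose matrices have norm at most $\kappa$. By (5), its last term is at most $1/8$. The rest of the proof is deterministic on this event.

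**Lemma 3:** Suppose that $\rho_t\le14$ throughout a complete epoch. Then either all its steps are good, or the sum $P$ of $p_t$ over the epoch is at least $1/(8\kappa)$.

*Proof:* Number the steps of the epoch $1,\dots,N$, and let $H_i=\tilde H_i(\lambda_{i-1})$. By (A3), $\|H_{i+1}-H_i\|\le3\omega+\kappa p_i$ for $i<N$. Hence $V\le3N\omega+\kappa(P-p_N)$.

Since $\operatorname{dist}(\lambda_{N-1},C_N)\le p_N$, we also have $u_N^TH_Nu_N\ge7/8-\kappa p_N$. For each $i$, inequality (15) now gives

$$\operatorname{eig}_{\min}\big(H_i^*(\lambda_{i-1})\big)\ge\operatorname{eig}_{\min}(H_1)-V-\omega\ge\tfrac34-\kappa p_N-3V-\omega\ge\tfrac34-3\kappa P-10N\omega.$$

If $P<1/(8\kappa)$, the right side is at least $1/4$. ∎

*Proof of Theorem 1:* Suppose that $4\le\rho_t\le14$. Since $E_t-\rho_t\le(E_t^2-\rho_t^2)/(2\rho_t)$, Lemma 1 gives

$$E_t-\rho_t\le53\kappa\tau-p_t^2/280,\qquad\text{and}\qquad E_t-\rho_t\le-\tau/4\ \text{ at a good step}.\tag{17}$$

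If instead $\rho_t<4$, then (11) gives $E_t\le4+53\kappa\tau\le9/2$.

We claim that every complete epoch on which $4\le\rho_t\le14$ satisfies

$$\sum_t(E_t-\rho_t)\le-N\tau/4.\tag{18}$$

This is immediate if all its steps are good. Otherwise, Lemma 3, the Cauchy-Schwarz inequality and (5) give

$$\sum_t\frac{p_t^2}{280}\ge\frac1{17920\,\kappa^2N}\ge55\kappa N\tau,$$

and (18) follows from (17).

We now use induction. Let $t\ge0$, and suppose that $\rho_1,\dots,\rho_t\le14$. Let $s$ be the last index in $\{1,\dots,t\}$ with $\rho_s<4$, or $s=0$ if there is none. The steps $s+1,\dots,t$ consist of complete epochs and at most $2N$ other steps. By (17) and (18),

$$\sum_{i=s+1}^t(E_i-\rho_i)\le-(t-s)\tau/4+108\kappa N\tau.$$

Also $\rho_i\le E_{i-1}+\|z_i^*-z_{i-1}^*\|$. By (10), both $E_t$ and, if $t<T$, $\rho_{t+1}$ are therefore at most

$$E_s-\frac{(t-s)\tau}4+108\kappa N\tau+1+\frac{(t+1-s)\tau}8\ \le\ E_s-\frac{(t-s)\tau}8+\frac32.$$

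If $s\ge1$, this is at most $6$. If $s=0$, it is at most $14-t\tau/8$. This proves (8) at time $t$ and continues the induction. ∎

*Proof of Corollary 1:* The union bound over epochs remains valid when $r$ changes at epoch boundaries, and the deterministic argument can be started at any such boundary. Initially, $\|z_0-z_0^*\|_r\le3\delta/4+r\le12r$.

A stage lasts at least $64/\tau$ steps, so it ends with $\|z_t-z_t^*\|_r\le6r$. The next radius $r'\in[r/2,r]$ then satisfies $\|z_t-z_t^*\|_{r'}\le12r'$, as required. Once $r=r_\star$, apply (8) to the whole remaining horizon.

Each stage lasts at most $65/\tau\le260M_\lambda L_f/(\mu r)+65/\tau_0$ steps. Summing over the stages gives the stated time. ∎

## APPENDIX II
## PROOF OF THEOREM 2

Let $\mathcal K$ be the compact closure in the statement. On $\mathcal K$, define the continuous matrix functions

$$A=\nabla^2_{xx}L(x,\lambda;s),\qquad B=\sum_i\lambda_i\nabla f_i(x;s)\nabla f_i(x;s)^T\succeq0.$$

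Condition (3) says that $A$ is positive definite on $\ker B$. By Finsler's lemma, each point of $\mathcal K$ satisfies $A+\gamma B\succ0$ for some $\gamma>0$. The relatively open sets $\{A+\gamma B\succ0\}$ increase with $\gamma$ and cover $\mathcal K$. By compactness, there are $\gamma,\mu>0$ such that $A+\gamma B\succeq\mu I$ on $\mathcal K$.

Put $\varphi(y)=(\exp(\gamma y)-1)/\gamma$ and $\hat f_i=\varphi(f_i)$. The function $\varphi$ preserves signs, and

$$\nabla\hat f_i=\exp(\gamma f_i)\nabla f_i,\qquad\nabla^2\hat f_i=\exp(\gamma f_i)\big(\nabla^2f_i+\gamma\nabla f_i\nabla f_i^T\big).\tag{19}$$

Since $\lambda_i^*>0$ implies $f_i(x^*;s)=0$, the pairs $(x^*,\lambda^*)$ remain KKT pairs for the constraints $\hat f\le0$. The new Lagrangian has Hessian $A+\gamma B$ at these pairs.

Choose $M_\lambda>0$ to bound both $\sup_s\|\lambda^*(s)\|$ and the total variation of $\lambda^*$. Then (A1) and (A4) hold, with $\sigma=O(\Delta)$ and $\sigma_\lambda=0$. Here and below, implied constants are independent of $\Delta$, $e$ and $\zeta$.

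The controller evaluates $\hat f$ and (19) with the measurement in place of $f$. Restrict attention to the compact set $\{(x,s):\|x-x^*(s)\|\le1\}$ and to $e\le1$. On this set, $e_f,e_J=O(e)$. For every $\delta\le1$, (A2) and (A3) hold with fixed $L_f$ and $\ell$, and with $\omega=O(\delta+\Delta+e)$.

Let $h=\sqrt{\Delta+e}$. By (5), $N=O(\ln(1/(\zeta\Delta)))$, so (9) gives $hN^2=O(\sqrt{c_0})$. For $c_0\le1$, it follows that $\sigma/\tau_0=O(h^2N^2)=O(h)$. Hence $r_\star\le C_1h$ for a constant $C_1\ge1$ that does not depend on $c_0$.

Take $r=C_1h$ and $\delta=14r$. Then $N\omega=O(hN)$. If $c_0$ is small enough, we have $\delta\le1$ and $\omega\le\mu/(80N)$. Finally, $\|z_0-z_0^*\|_r\le2r$. Theorem 1 gives the claim with $C=14C_1$. ∎

## APPENDIX III
## PROOF OF THEOREM 3

We encode an equality $g=0$ as $f=(g,-g)\le0$. A multiplier $\eta$ of the equality corresponds to $\lambda=(\eta_+,\eta_-)$, so that $\|\lambda\|=\|\eta\|$. Also, $\|J_f\|=\sqrt2\|J_g\|$.

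*Part (a).* We treat the two terms separately, using problems of the form

$$c_t(x)=\tfrac\mu2\|x\|^2,\qquad g_t(x)=\theta_tA(x-\theta_tx^\dagger),\qquad\theta_t=t/T.$$

Here $\|x^\dagger\|=R$, and $\mathcal X_t$ is the ball of radius $2R$ about the origin. Suppose that

$$A^T\eta=-\mu x^\dagger,\qquad\|\eta\|\le M_\lambda,\qquad\sqrt2\|A\|\le L_f,\qquad R\le\sigma T.\tag{20}$$

Then $x_t^*=\theta_tx^\dagger$, with multiplier $0$ at $t=0$ and $\eta$ afterwards, is a KKT trajectory satisfying (A1)–(A4). The initial pair, the cost gradients and the second derivatives reveal nothing about $A$ or $x^\dagger$.

*Measurement error.* Let $n=1$, $R=\sqrt{M_\lambda e_f/(2\mu)}$, $A=\mu R/M_\lambda$, $x^\dagger=\pm R$ and $T=\lceil R/\sigma\rceil$. Conditions (20) hold with $\eta=\mp M_\lambda$. For both signs, report $\theta_tAx$ as the value of $g_t(x)$. The error in $f_t$ is at most $\sqrt2AR\le e_f$.

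The two problems give identical answers, and their final solutions are $2R$ apart. On one of them, the final error is at least $R$ with probability at least $1/2$.

*Drift.* Put

$$T=\left\lceil\sqrt{\frac{M_\lambda L_f}{12\mu K\sigma}}\,\right\rceil,\qquad k=4KT,\qquad R=\frac{M_\lambda L_f}{3\mu k}.$$

Let $v_1,\dots,v_k$ be a uniformly random orthonormal family in $\mathbb R^n$, and let $v_0=0$. Define

$$A=\frac{L_f}3\sum_{j=1}^kv_j(v_j-v_{j-1})^T,\qquad x^\dagger=\frac R{\sqrt k}\sum_{j=1}^kv_j,\qquad\eta=-\frac{3\mu R}{L_f\sqrt k}\sum_{j=1}^k(k+1-j)v_j.$$

Then $\|A\|\le2L_f/3$, conditions (20) hold, and $Ax^\dagger$ is a fixed multiple of $v_1$.

Let $P_i$ be the orthogonal projector onto $\operatorname{span}(v_1,\dots,v_i)$, and let $A_i=P_{i+1}AP_{i+1}$. The bidiagonal form of $A$ gives

$$(A-A_i)P_i=(A-A_i)^TP_i=0.$$

The $i$th measurement or Jacobian request applies $A$ or $A^T$ to some vector $y$. If

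$$|v_j^Ty|\le\beta\|y\|\qquad\text{for all }j>i,\tag{21}$$

answer with $A_i$ in place of $A$ in this product, leaving the constant term $\theta_t^2Ax^\dagger$ unchanged. Otherwise, answer exactly. Under (21), the product changes by at most $2\|A\|\beta\sqrt k\|y\|$. The errors are therefore admissible if we take

$$\beta=\frac1{\sqrt k}\min\left\{\frac18,\ \frac{e_J}{2L_f},\ \frac{e_f}{4L_fR}\right\}.$$

Consider the auxiliary run in which $A_i$ is always used. Its $i$th request depends only on $v_1,\dots,v_i$ and the controller's random numbers. Treat $x_T$ as a further request, with index $KT+1\le k/2$. For $j>i$, the conditional expectation of $(v_j^Ty)^2$ is at most $\|y\|^2/(n-k)$.

By Markov's inequality and a union bound, (21) holds for all requests with probability at least $1-k^2/(\beta^2(n-k))$. This is at least $1/2$ when $n=k+\lceil2k^2/\beta^2\rceil$. On this event, the actual and auxiliary runs coincide, and $|v_j^Tx_T|\le R/(4\sqrt k)$ for $j>k/2$. Hence

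$$\|x_T-x^\dagger\|^2\ge\frac k2\cdot\frac{9R^2}{16k}\ge\frac{R^2}4.$$

The hypothesis on $\sigma$ gives $T\le2\sqrt{M_\lambda L_f/(12\mu K\sigma)}$, so $R/2\ge\frac1{14}\sqrt{M_\lambda L_f\sigma/(\mu K)}$. By averaging, some fixed family $(v_j)$ yields this error with probability at least $1/2$. Choosing the construction with the larger error proves (a).

*Part (b).* For a unit vector $v$, let $\alpha_t=\min\{2t/T,1\}$ and $a_t=(2t/T-1)_+$. On the ball of radius $2$, take

$$c_t(x)=\tfrac12\|x\|^2-\alpha_t(v^Tx)^2,\qquad g_t(x)=(v^Tx)^2v-a_tx.$$

With $\eta_t=\alpha_tv$, the Lagrangian is $\frac12\|x\|^2-a_tv^Tx$, and $g_t(a_tv)=0$. Thus $x_t^*=a_tv$ and $z_0^*=0$.

For $\|\lambda\|\le1$, the Hessian of the Lagrangian has norm at most $1+2\sqrt2$ and changes by at most $4/T$ per step. On $U_t$, we have $\|J_{f_t}\|\le5\sqrt2$. The multiplier has total variation $1$. This verifies the stated constants.

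Suppose that the evaluation point of a request is orthogonal to $v$, and that the direction $u$ is as well if the request is of type (iii). The exact answer then equals the answer for the data $\frac12\|x\|^2$ and $-a_tx$, which do not involve $v$.

Run the deterministic controller on these latter data. Its evaluation points, its directions $u$ and its output $x_T$ comprise at most $2KT+1<n$ vectors. Choose $v$ orthogonal to all of them. The run on the resulting problem is identical, and $\|x_T-x_T^*\|=\|x_T-v\|\ge1$. ∎
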